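\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\hV}{\widehat V}

\title{A Square-Root Law for Global Sparsity Constrained Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study empirical risk minimization over linear models with at most $s$ nonzero coefficients, subject to a norm bound and to a box containing the origin. The losses are arbitrary Lipschitz functions, possibly nonconvex. We assume that the second-moment matrix of the $n$ features has norm at most $L^2$ and that the features are bounded by $BL$, with $1\le B\le\sqrt s$. For every fixed additive accuracy and all sufficiently large $s$, we give a randomized algorithm that finds an approximate global minimizer, without relaxing the sparsity constraint, in time $2^{O(s^4)}n^{O(B\sqrt s\log^8 s)}$ times a polynomial in the input size. Under the Gap Exponential Time Hypothesis, an exponent $\Omega(B\sqrt s)$ is necessary for this class. For bounded $B$, the exponent of global search is therefore $\sqrt s$ up to logarithmic factors, whereas support enumeration has exponent $s$. The algorithm rests on a structure theorem: after rounding, every feasible point splits into a core, generated by few of its indices, and small blocks whose sum is conditionally almost Gaussian.
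\end{abstract}

\section{Introduction}
This paper is concerned with the problem
\begin{equation}\label{prob}
\begin{array}{cl}
\displaystyle\min_x & \displaystyle f(x)=\frac1N\sum_{r=1}^N \ell_r(x^\top z^r)+c^\top x\\[3mm]
\text{s.t.} & \|x\|_0\le s,\\
& x\in X=\{x\in\R^n\mid x^{\rm lo}\le x\le x^{\rm up},\ \|x\|\le R\},
\end{array}
\end{equation}
where $z^1,\dots,z^N\in\R^n$ are samples, the losses $\ell_r:\R\to\R$ are Lipschitz continuous, and the bounds $x^{\rm lo}\le0\le x^{\rm up}$ may be infinite. Instances of \eqref{prob} include sparse logistic regression, sparse classification with the hinge, sigmoid or ramp loss, and robust sparse regression.

The available approaches fall into three groups. Local methods exchange a bounded number of variables at a time \cite{BE,HM,LLRS}. Methods for well-conditioned convex objectives give global guarantees at the price of an approximation ratio \cite{Fujii} or of a larger support \cite{AS}; a larger support is conditionally unavoidable in polynomial time \cite{LMW}. Finally, some methods for quadratic objectives improve on the enumeration of all supports. Examples are the $n^{s-1}\operatorname{polylog}n$ approximation algorithm for least squares with a fixed number of samples \cite{CO} (see also \cite{HIM}) and the fixed-parameter algorithms for sparse PCA in \cite{IP}, which explore the graph of large pairwise correlations. With a general loss, however, features interact at every order, even when they are orthogonal.

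Our starting point is the framework of Lapucci, Levato, Rinaldi and Sciandrone \cite{LLRS}. They define stationarity with respect to a discrete neighborhood, and observe that increasing its Hamming radius $\rho$ improves the solutions and raises the cost. For fixed $s$, this neighborhood of a point with $s$ nonzero entries has order $n^{\lfloor\rho/2\rfloor}$ elements, and it reaches every support only at $\rho=2s$. This leads to the question of how large a search has to be before its outcome is guaranteed to be nearly globally optimal.

We answer this question for problem \eqref{prob}, up to logarithmic factors in the exponent. Suppose that the second-moment matrix of the features has norm at most $L^2$, and that $|z_i^r|\le BL$ with $1\le B\le\sqrt s$. Accuracy is additive, on the scale specified in Definition~\ref{def:eps}.
\begin{itemize}
\item For every fixed accuracy and all sufficiently large $s$, a randomized algorithm solves \eqref{prob} in time $2^{O(s^4)}n^{O(B\sqrt s\log^8s)}$ times a polynomial in the input size (Theorem~\ref{th:main}).
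\item Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent must be $\Omega(B\sqrt s)$ for some fixed accuracy. This holds already for orthonormal features and the loss $-|u|$ (Theorem~\ref{th:lower}).
\end{itemize}
Thus, for bounded $B$ and as a function of $n$, global optimization costs about as much as one scan of a neighborhood of radius $\sqrt s$. We know of no earlier algorithm with exponent $o(s)$ for this class. In particular, Maurey's sparsification (see \cite{Barman}) needs order $B^2s/\epsilon^2$ indices for accuracy $\epsilon$, and so gives no saving here. Our result concerns the exponent of $n$; the factor $2^{O(s^4)}$ makes the method impractical.

The proof borrows several ideas. Adding indices so as to merge the components of a dependence graph is related to the rank bounds for spanoids in \cite{DGGW}. Conditioning on few variables to remove correlations is the principle of \cite{BRS}. Reweighting a measure by random affine factors comes from localization schemes \cite{CE}, and products of such factors underlie the central limit theorem of \cite{McLeish}. The main new ingredient is Theorem~\ref{th:structure}, which shows that about $B\sqrt s$ indices suffice to control the interactions of all orders.

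In Section~\ref{sec:prelim} we fix the assumptions and introduce the notions of dependence that we use. Section~\ref{sec:alg} presents the algorithm, the structure theorem and the analysis. Lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} contains final remarks. Appendix~\ref{app} gives a covering construction used in the lower bound.

\section{Basic definitions and preliminary results}\label{sec:prelim}
We write $\E$ for the average over $r\in\{1,\dots,N\}$, and regard each feature $z_i$ as a random variable. The \emph{risk} of $x$ is $\mathcal R(x)=\E\,\ell_r(x^\top z)$. The data are rational, and the losses can be evaluated in polynomial time.

\begin{assumption}\label{ass}
Constants $G,L>0$ and $1\le B\le\sqrt s$ are given such that every $\ell_r$ is $G$-Lipschitz,
\[
\E(x^\top z)^2\le L^2\|x\|^2\quad\forall\,x\in\R^n,\qquad |z_i^r|\le BL\quad\forall\,i,r.
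\]
\end{assumption}

\begin{definition}\label{def:eps}
Let $f^*$ be the optimal value of \eqref{prob}. A feasible point $x$ is an \emph{$\epsilon$-solution} if $f(x)\le f^*+\epsilon R\,(GL+\|c\|_\infty)$.
\end{definition}

We fix $\epsilon\in(0,1]$ and take $s$ sufficiently large in terms of $\epsilon$. The symbol $o(1)$ refers to $s\to\infty$, uniformly over instances. A \emph{grid point} is a feasible point with entries in $s^{-2}\mathbb Z$.

\begin{lemma}\label{lem:normal}
To compute $\epsilon$-solutions, it suffices to find a feasible point whose value is within $\epsilon/2$ of the best grid point, for instances of the following kind: $L=R=1$, $\|c\|_\infty\le1$, and each loss belongs to a fixed family of $q=q(\epsilon)$ functions that are $1$-Lipschitz and vanish at $0$.
\end{lemma}
\begin{proof}
Rescale $x$ and $z$, divide $f$ by $R(GL+\|c\|_\infty)$, and subtract $\ell_r(0)$ from each loss. Put $h=1/\lceil24/\epsilon\rceil$. Replace $\ell_r$ by the piecewise linear interpolant of the values $h\lfloor\ell_r(u)/h\rfloor$ at the points $u\in h\mathbb Z\cap[-1/h,1/h]$, extended by constants. There are finitely many such functions, and all are $1$-Lipschitz. The error at $u$ is at most $2h+hu^2$, so the value of each feasible point changes by at most $3h\le\epsilon/8$. Finally, rounding a feasible point toward zero gives a grid point and changes its value by at most $2/s\le\epsilon/4$.
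\end{proof}

This normalization is in force until the end of Section~\ref{sec:alg}. We denote by $\kappa=\kappa(r)\in\{1,\dots,q\}$ the index of the loss of sample $r$, and set
\[
\Lambda=B\sqrt s,\qquad J=\lceil3\log_2s\rceil,\qquad \delta=J^{-3}.
\]

\begin{definition}
Let $K\subseteq\{1,\dots,n\}$ with $|K|\le s$, and let $\theta=2^{-5s^2}$.
\begin{itemize}
\item A \emph{$K$-cell} is a set of samples obtained by prescribing $\kappa$ and the integers $\lfloor4^sz_i\rfloor$ for $i$ in some subset of $K$.
\item Two distinct indices $i,k$ are \emph{$K$-linked} if $|\E[z_iz_k\mathbf 1_C]|>\theta$ for some $K$-cell $C$.
\item An index $i\notin K$ is \emph{detected} by $K$ if $|\E[z_i\mathbf 1_C]|>\theta$ for some $K$-cell $C$, or if $i$ is $K$-linked to an element of $K$.
\end{itemize}
\end{definition}

Links and detections persist when $K$ grows. Their number does not depend on the dimension.

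\begin{lemma}\label{lem:count}
The set $K$ detects at most $2^{15s^2}$ indices, and each index is $K$-linked to at most $2^{15s^2}$ others.
\end{lemma}
\begin{proof}
There are at most $q(2B4^s+3)^s\le2^{4s^2}$ nonempty $K$-cells. By duality, Assumption~\ref{ass} gives $\sum_i(\E[z_ih])^2\le\E h^2$ for every function $h$ of the sample. Each of the functions $h=\mathbf 1_C$ and $h=z_k\mathbf 1_C$ therefore has correlation above $\theta$ with at most $s\theta^{-2}$ features. Sum over $C$ and, for detection, over $k\in K$.
\end{proof}

Now fix a grid point $x$ with support $T$. For $A\subseteq T$, define
\[
U_A=\sum_{i\in A}x_iz_i,\qquad a(A)=B\|x_A\|_1.
\]
Then $|U_A|\le a(A)\le\Lambda$ and $\E U_A^2\le\|x_A\|^2$.

\begin{definition}
A set $K\subseteq T$ is \emph{closed} if it detects no index of $T\setminus K$. The \emph{closure} $\cl(S)$ of $S\subseteq T$ is its smallest closed superset; it is obtained by appending detected indices of $T$ one at a time. The \emph{units} of a closed set $K$ are the connected components of $T\setminus K$ under the $K$-links.
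\end{definition}

If $K\subseteq K'$ are closed, each unit of $K$ is contained either in $K'$, in which case we call it \emph{absorbed}, or in a unit of $K'$. In particular, $\cl(K\cup Q)=\cl(K\cup\{i\})$ for every unit $Q$ and every $i\in Q$.

\begin{example}
Let the $\chi_p$ be independent signs, and let $x$ have equal entries. If the features are the products $\chi_p\chi_{p'}$ over the edges of a complete graph, then $x^\top z$ is far from Gaussian. In this case the $O(\sqrt s)$ edges of one star have closure $T$. If instead the features come in pairs $(\chi_p,\chi_p\chi_0)$, then $s/2$ indices are needed to generate $T$. However, once one pair is in $K$, the other pairs are the units, and changing their signs does not affect the law of $x^\top z$.
\end{example}

By a \emph{$K$-function} we mean a function of $(\kappa,z_K)$ whose supremum norm and Lipschitz constant on $[-B,B]^K$ are at most $2^ss^{O(1)}$.

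\begin{lemma}\label{lem:orth}
Let $K$ be closed and let $h$ be a $K$-function. Up to an error $2^{-s}s^{O(1)}$,
\begin{equation}\label{eq:orth}
\E[z_ih]=0\quad\text{for }i\in T\setminus K,\qquad \E[z_iz_kh]=0\quad\text{for $i,k$ in different units}.
\end{equation}
\end{lemma}
\begin{proof}
Replace $h$ by a constant on each of the finest $K$-cells. Their sides have length $4^{-s}$, so this changes the expectations by at most $2^{-s}s^{O(1)}$. What remains is at most $2^{4s^2}\theta\|h\|_\infty$ in absolute value.
\end{proof}

Each estimate below applies \eqref{eq:orth} to $s^{O(1)}$ terms with coefficients of size $s^{O(1)}$, over at most $s+1$ steps. The accumulated error is $2^{-s}s^{O(1)}$. We omit it and write \eqref{eq:orth} as an equality.

\begin{definition}
The \emph{height} of a unit $Q$ is
\[
\beta(Q)=J-\lfloor\log_2(s^2\|x_Q\|_1)\rfloor\in\{1,\dots,J\}.
\]
We put $\beta_K(i)=\beta(Q)$ for $i\in Q$, and $\beta_K(i)=0$ for $i\in K$. A unit of $K$ is \emph{promoted} by $A\subseteq T$ if $\beta_{\cl(K\cup A)}<\beta_K$ on it. The union of the promoted units is denoted by $P_K(A)$. The closed set $K$ is \emph{regular} if
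\[
a\big(P_K(Q\cup Q')\big)\le\delta\quad\text{for all units $Q,Q'$, possibly equal.}
\]
\end{definition}

Absorbed units are promoted. Moreover, the union of two units of equal height has smaller height. Hence, for distinct units $Q,Q'$ of $K$,
\begin{equation}\label{eq:merge}
\text{if $Q,Q'$ lie in one unit of $\cl(K\cup A)$ and $\beta(Q)\ge\beta(Q')$, then $Q$ is promoted by $A$.}
\end{equation}
Regularity makes third moments small.

\begin{lemma}\label{lem:third}
Let $K$ be regular, let $w\ge0$ be a $K$-function, and write $\av h=\E[wh]$. If $S^p=U_{A_p}$ with $A_p\subseteq T\setminus K$ for $p=1,2,3$, then
\[
|\av{S^1S^2S^3}|\le3\delta\sum_{p=1}^3\av{(S^p)^2}.
\]
\end{lemma}
\begin{proof}
Put $S^p_Q=U_{A_p\cap Q}$. By \eqref{eq:orth}, $\av{(S^p)^2}=\sum_Q\langle(S_Q^p)^2\rangle$. We expand the product over triples of units.

A term $\langle S^1_QS^2_QS^3_{Q'}\rangle$ vanishes unless $Q'\subseteq\cl(K\cup Q)$. By regularity, the absolute values of these terms sum to at most $\delta\sum_Q\langle|S^1_QS^2_Q|\rangle$. Thus all the terms with a repeated unit contribute at most $\delta\sum_p\av{(S^p)^2}$.

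Next, order the units by nonincreasing height. Consider three distinct units $Q,Q',Q''$, of which $Q$ is the first. Suppose that $Q$ is not promoted by $Q'$. Then $Q$ is not absorbed in $\cl(K\cup Q')$, and by \eqref{eq:merge} its new unit does not contain $Q''$. So the term vanishes, by \eqref{eq:orth} for that closed set. We may therefore restrict both $Q'$ and $Q''$ to the family $\mathcal F(Q)$ of later units that promote $Q$.

Suppose that $Q$ occupies the first factor. Bound $|S^1_Q|$ by $a(Q)$, and write the sum over $Q'\ne Q''$ as a product of two sums minus its diagonal. The Cauchy--Schwarz inequality and \eqref{eq:orth} bound these terms by
\[
\sum_Qa(Q)\sum_{Q'\in\mathcal F(Q)}\av{(S^2_{Q'})^2+(S^3_{Q'})^2}\le\delta\av{(S^2)^2+(S^3)^2},
\]
where the last inequality is regularity. Adding the other two positions of $Q$ completes the proof.
\end{proof}

\section{Algorithmic framework}\label{sec:alg}
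The method enumerates a few indices, which we call seeds, and expands them into a core $K$ by detection. It does not try to identify the rest of an optimal support. It guesses a function $\hV$ of the sample, which plays the role of a conditional variance, and looks for any collection of small blocks that reproduces it.

A \emph{candidate} for $K$ is a nonzero grid point $y$ with $B\|y\|_1\le J^{-7}$, whose support avoids $K$ and is connected under the $K$-links. Its \emph{type} is the triple $(\|y\|_0,\|y\|^2,\lceil s^2c^\top y\rceil)$, so there are $s^{O(1)}$ types. By Lemma~\ref{lem:count}, at most $2^{16s^3}$ candidates meet any given set of at most $s$ indices. We put $\gamma=s^{-6}2^{-16s^3}$.

Algorithm~\ref{alg:complete} fills a list of positions, each with a prescribed type. Some positions are fixed to a candidate $y_p$, and the others are free. Algorithm~\ref{alg:main} is the overall method.

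\begin{algorithm}[ht]
\caption{Block Completion}\label{alg:complete}
\textbf{input:} $K$, a grid point $x^0$, a function $\hV$, and a list of fixed and free positions.

\textbf{Step 1:} Solve the following linear program, in which $\pi_p$ is a probability vector on the candidates of the type of the free position $p$. If it is infeasible, exit.
\[
\max\sum_{p\ \rm free}\sum_y\min\{\pi_p(y),\gamma\}\quad\text{s.t.}\quad
\E\Big|\sum_{p\ \rm fixed}(y_p^\top z)^2+\sum_{p\ \rm free}\sum_y\pi_p(y)(y^\top z)^2-\hV\Big|\le\delta.
\]
\textbf{Step 2:} Repeat $s$ times: draw $y_p\sim\pi_p$ independently for the free positions, and record $x^0+\sum_py_p$ if it is feasible.

\textbf{Step 3:} For each free $p$ and each $y$ with $\pi_p(y)\ge\gamma$, call Block Completion with $p$ fixed to $y$.
\end{algorithm}

\begin{algorithm}[ht]
\caption{Seeded Support Search}\label{alg:main}
\textbf{Step 1:} Enumerate the sets $K$, $|K|\le s$, obtained from at most $2\Lambda J^8$ seeds by repeatedly appending an index detected by the current set. For each $K$, enumerate the grid points $x^0$ supported in $K$.

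\textbf{Step 2:} For each pair $(K,x^0)$, enumerate the sets $\mathcal S$ of at most $3\Lambda$ candidates and the lists of at most $s$ types. For each choice, call Block Completion with all positions free and
\[
\hV=\sum_{y\in\mathcal S}\frac{(y^\top z)^2}{B\|y\|_1}.
\]
\textbf{Step 3:} Return the best recorded point.
\end{algorithm}

\subsection{Structure of the grid points}
We keep a grid point $x$ with support $T$ fixed, and first choose its core. Put $\omega_i=x_i^2+a(\{i\})/\Lambda$, so that $\sum_i\omega_i\le2$. Let $S_0\subseteq T$ minimize
\begin{equation}\label{eq:potential}
\sum_{i\in T}\omega_i\,\beta_{\cl(S)}(i)+\frac{|S|}{\Lambda J^7}.
\end{equation}
The \emph{core} is $K_0=\cl(S_0)$, and the \emph{blocks} are the units of $K_0$. With $b$ ranging over the blocks, set
\[
u_0=U_{K_0},\qquad u=\sum_bU_b,\qquad V=\sum_bU_b^2.
\]

\begin{proposition}\label{prop:core}
The following properties hold:
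\begin{enumerate}
\item[(i)] $|S_0|\le2\Lambda J^8$;
\item[(ii)] $\|x_{P_{K_0}(A)}\|^2\le|A|/(\Lambda J^7)$ for every $A\subseteq T$, and $a(b)\le J^{-7}$ for every block $b$;
\item[(iii)] there is a set $\mathcal S$ of at most $3\Lambda$ blocks such that $\hV=\sum_{b\in\mathcal S}U_b^2/a(b)$ satisfies $\E(V-\hV)^2\le3J^{-7}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The value of \eqref{eq:potential} at the empty set is at most $2J$.

(ii) Comparing $S_0$ with $S_0\cup A$ gives $\sum_{i\in P_{K_0}(A)}\omega_i\le|A|/(\Lambda J^7)$. For the second claim, let $A$ consist of one index of $b$.

(iii) Select each block $b$ independently with probability $a(b)$. The expected number of selected blocks is at most $\Lambda$. The expected value of $\E(V-\hV)^2$ is at most
\[
\sum_b\frac{\E U_b^4}{a(b)}\le\sum_ba(b)\,\E U_b^2\le J^{-7}.
\]
Apply Markov's inequality to both quantities.
\end{proof}

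Our aim is to show that, given $(\kappa,u_0,\hV)$, the sum $u$ is almost Gaussian with variance $\hV$. To do so, we approximate the tilt $e^{tu-t^2\hV/2}$ by a random reweighting that preserves total mass. This construction is used only in the analysis.

Fix a compactly supported Lipschitz function $\Psi$ with values in $[0,1]$, and let $\psi=\Psi(\kappa,u_0,\hV)$. Implicit constants may now depend on $\Psi$. A \emph{state} consists of a closed set $K\supseteq K_0$ and a weight $w\ge0$. A block is a \emph{leader} as long as $\beta_K=\beta_{K_0}$ on it. By \eqref{eq:merge}, each unit contains at most one leader. A block ceases to be a leader exactly when its unit is promoted.

Let $\lambda=J^3$. The process starts from $(K_0,1)$ and runs for $t\in[0,1]$. It has three kinds of steps.
\begin{itemize}
\item The \emph{initial step}, at time $0$, replaces $K$ by $\cl(K_0\cup\bigcup_{b\in\mathcal S}b)$. After it, the weight is replaced by $\psi$, which is then a $K$-function.
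\item Whenever $K$ is not regular after that, an instantaneous \emph{regularization step} replaces $K$ by $\cl(K\cup Q\cup Q')$ for a violating pair $Q,Q'$. The weight does not change.
\item In a regular state, each leader $j$ is \emph{pinned} at rate $\lambda a(j)$. This step sets
\[
K\leftarrow\cl(K\cup j),\qquad w\leftarrow w\Big(1+\frac{U_j}{\lambda a(j)}\Big).
\]
\end{itemize}
There are at most $s$ pins, so $w$ is always a nonnegative $K$-function. We write $\av h=\E[wh]$ for the current weight, $\EE$ for expectation over the process, and $Y=\sum_{j\ \rm leader}U_j$.

For a fixed function $h$, the drift of $\av h$ is $\av{Yh}$. By \eqref{eq:orth}, a pin does not change $\av h$ if $h$ is a bounded Lipschitz function of $(\kappa,z_K)$ with constants $s^{O(1)}$. In particular, $\av1=\E\psi$ from the initial step on.

\begin{lemma}\label{lem:leaders}
Let $v_b$ be the largest value of $\av{U_b^2}$ during the process, including the starting state. Then
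\[
\EE\sum_bv_b\le2,\qquad \EE\sum_{b\ \text{not a leader at time }1}v_b\le5\delta.
\]
Moreover, $\EE\langle(V-\hV)^2\rangle=O(\delta)$ at all times.
\end{lemma}
\begin{proof}
Each regularization step decreases $\sum_ia(\{i\})\beta_K(i)\le\Lambda J$ by more than $\delta$. Hence there are at most $\Lambda J^4$ such steps, and each is generated by two indices. The initial step is generated by at most $3\Lambda$ indices, and the expected number of pins is at most $\Lambda J^3$. The final set is therefore $\cl(K_0\cup A)$ with $\EE|A|\le3\Lambda J^4$. By Proposition~\ref{prop:core}(ii), the expected sum of $\|x_b\|^2$ over the final nonleaders is at most $3\delta$.

Pinning $j$ changes $\av{U_b^2}$ only if $j\subseteq\cl(K\cup b)$, and then it multiplies it by at most $1+1/\lambda$. By regularity, such pins have total rate at most $\lambda\delta$. If $N_b$ is their number, we obtain
\[
v_b\le\|x_b\|^2(1+1/\lambda)^{N_b},\qquad \EE(1+1/\lambda)^{N_b}\le e^\delta\le1+2\delta.
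\]
The first two claims follow.

For the last claim, expand $(V-\hV)^2$ into the terms $U_b^2U_{b'}^2$, $U_b^2\hV$ and $\hV^2$. For each of them, only the leaders absorbed by its blocks contribute to the drift, and these have total $a$-mass at most $\delta$. The drift is thus at most
\[
\delta\av{V^2+2V\hV}\le2\delta\av{(V-\hV)^2}+8\delta\av{\hV^2}.
\]
Since $\hV$ is bounded on the support of $\psi$, Gronwall's inequality and Proposition~\ref{prop:core}(iii) give the claim.
\end{proof}

The blocks that are no longer leaders may have become correlated with each other, so their sum needs a separate estimate. For a unit $Q$, let $F_Q=U_Q-U_j$ if $Q$ has a leader $j$, and let $F_Q=U_Q$ otherwise. Define
\[
W=\sum_Q\beta(Q)\av{F_Q^2}.
\]
For each step, using the state just before it, define
\[
D=\sum_{Q\ \rm promoted}\av{U_Q^2},\qquad H=\sum_{b\ \text{leader of a promoted unit}}\av{U_b^2}.
\]
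We write $D_j$ and $H_j$ for these quantities when the step is the pin of $j$.

\begin{lemma}\label{lem:followers}
At all times $\EE W=O(1/J)$. Moreover, $\EE\sum_{\rm steps}D=O(1/J)$.
\end{lemma}
\begin{proof}
Consider a step and a new unit $Q'$. By \eqref{eq:merge}, $Q'$ contains at most one old unit $Q_0$ that is not promoted. If $Q_0$ exists, then $\beta(Q_0)=\beta(Q')$ and all other old units in $Q'$ have greater height. Thus
\begin{equation}\label{eq:newF}
F_{Q'}=F_{Q_0}+\sum_{Q\subseteq Q'\ \rm promoted}U_Q,
\end{equation}
where the first term is omitted if there is no $Q_0$.

\emph{Change of the units.} Keep the old weight. The terms of \eqref{eq:newF} are then orthogonal, and a promoted unit of height $\beta$ contributes at most $(\beta-1)\langle U_Q^2\rangle$ to the new value of $W$. The Cauchy--Schwarz inequality gives $(\beta-\frac12)(p+p')^2\le\beta p^2+2\beta^2p'^2$. Applying this with $p=F_Q$ and $p'=U_Q-F_Q$, we find that $W$ changes by at most
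\begin{equation}\label{eq:free}
-\tfrac12D+2J^2H.
\end{equation}
This covers regularization steps. It also covers the initial step, because replacing the weight $1$ by $\psi\le1$ cannot increase $W$.

\emph{Change of the weight.} The pins produce the additional drift
\[
\mathcal E=\sum_{j\ \rm leader}\ \sum_{Q'}\beta(Q')\av{U_jF_{Q'}^2},
\]
where $Q'$ ranges over the units of $\cl(K\cup j)$. We expand the square of \eqref{eq:newF} into three parts.

First, $\langle U_jF_{Q_0}^2\rangle$ vanishes unless $j\subseteq\cl(K\cup Q_0)$. By regularity, these terms contribute at most $\delta W$.

Second, since $|U_j|\le a(j)$, the squares of the sums in \eqref{eq:newF} contribute at most $J\sum_ja(j)D_j$.

Third, to bound the cross terms, consider the following sum over all pairs of old units:
\[
\Theta_j=\sum_{\beta(Q)>\beta(Q_0)}\beta(Q_0)\av{U_jF_{Q_0}U_Q}.
\]
We apply \eqref{eq:orth} to the closed set $\cl(K\cup j)$. If $Q_0$ is not promoted, a term vanishes unless $Q$ lies in the same new unit as $Q_0$. So this part of $\Theta_j$ is exactly half of the cross terms. If $Q_0$ is promoted, a term vanishes unless $Q$ is promoted too, because a unit $Q$ that is not promoted is neither absorbed nor merged with a unit of smaller height. In this second part, group the terms by the value of $\beta(Q_0)$ and apply the Cauchy--Schwarz inequality. Since $\sum_{Q\ \rm promoted}\langle F_Q^2\rangle\le2(D_j+H_j)$, its absolute value is at most $2J^2a(j)(D_j+H_j)$.

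The full sum over $j$ has product form, so Lemma~\ref{lem:third} applies:
\[
\Big|\sum_j\Theta_j\Big|=\Big|\sum_{h=1}^Jh\Big\langle Y\sum_{\beta(Q_0)=h}F_{Q_0}\sum_{\beta(Q)>h}U_Q\Big\rangle\Big|
\le O(J^2\delta)\big(W+\av{Y^2}\big).
\]
Collecting the three parts, and recalling that $\lambda=1/\delta=J^3$, we obtain
\[
\mathcal E\le O(1/J)\Big(\sum_j\lambda a(j)(D_j+H_j)+W+\av{Y^2}\Big).
\]

\emph{Conclusion.} The integral of $\sum_j\lambda a(j)(D_j+H_j)$ has the same expectation as the sum of $D+H$ over the pins. Also, $\av{Y^2}\le\sum_bv_b$. Adding \eqref{eq:free} over the steps up to time $t$ gives, for large $s$,
\[
\EE W_t+\tfrac14\EE\sum D\le3J^2\,\EE\sum H+O(1/J)\int_0^t(\EE W_\tau+2)\,d\tau.
\]
Each block stops being a leader at most once, so $\EE\sum H\le5\delta$ by Lemma~\ref{lem:leaders}. Gronwall's inequality now gives both claims.
\end{proof}

It remains to control the part of $u$ that has been absorbed.

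\begin{lemma}\label{lem:absorbed}
Let $Z=U_{K\setminus K_0}-t\hV$. Then $\EE\av{|Z|}=o(1)$, uniformly in $t\in[0,1]$.
\end{lemma}
\begin{proof}
Let $\varphi(y)=\sqrt{1+y^2}-1$, so that $|\varphi'|\le1$ and $\varphi''\le1$. In the starting state $Z=0$, and after the initial step $Z$ is a $K$-function. A step adds to $Z$ the sum $\Delta$ of $U_Q$ over the absorbed units, and
\[
\varphi(Z+\Delta)\le\varphi(Z)+\varphi'(Z)\Delta+\tfrac12\Delta^2,\qquad\av{\Delta^2}\le D.
\]
By \eqref{eq:orth}, a step other than a pin increases $\av{\varphi(Z)}$ by at most $D$. If the leader $j$ lies in the unit $Q_j$, its pin increases $\av{\varphi(Z)}$ by at most
\[
D_j+\frac{\av{\varphi'(Z)U_jU_{Q_j}}}{\lambda a(j)}.
\]
Between steps, $Z$ has derivative $-\hV$. Apart from the terms $D$, the drift is therefore at most
\[
\Big\langle\Big|\sum_{j\ \rm leader}U_jU_{Q_j}-\hV\Big|\Big\rangle
\le\av{|V-\hV|}+\sum_{b\ \text{not a leader}}\av{U_b^2}+\sqrt{\av V\,W}.
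\]
By Lemmas~\ref{lem:leaders} and~\ref{lem:followers}, this bound and $\sum D$ both have expectation $o(1)$. Hence $\EE\av{\varphi(Z)}=o(1)$. The claim follows from $|y|\le\varphi(y)+\sqrt{2\varphi(y)}$.
\end{proof}

We can now prove the structure theorem. Given signs $\sigma_b\in\{-1,1\}$, let $x^\sigma$ be obtained from $x$ by multiplying each block $x_b$ by $\sigma_b$.

\begin{theorem}\label{th:structure}
Let Assumption~\ref{ass} and the normalization of Lemma~\ref{lem:normal} hold. Let $x$ be a grid point, with core and blocks as above, and let $g$ be an independent standard Gaussian variable. Then, uniformly in the instance, in $x$ and in $\sigma$,
\[
\mathcal R(x^\sigma)=\E\,\E_g\,\ell_r\big(u_0+\hV^{1/2}g\big)+o(1).
\]
In particular, $\mathcal R(x^\sigma)=\mathcal R(x)+o(1)$.
\end{theorem}
\begin{proof}
Changing the signs of blocks does not affect closures, heights, masses, $V$ or $\hV$, and the box plays no role in the lemmas above. They therefore apply to $x^\sigma$, and we now write $u=\sum_b\sigma_bU_b$.

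Let $m_t=\EE w_t$, a function of the sample with $m_0=\psi$ and $\E m_t=\E\psi$. We have
\[
Y=u-t\hV-\sum_QF_Q-Z,\qquad \Big\langle\Big(\sum_QF_Q\Big)^2\Big\rangle\le W.
\]
Lemmas~\ref{lem:followers} and~\ref{lem:absorbed} thus give
\[
\frac{d}{dt}m_t=\EE[w_tY]=(u-t\hV)m_t+e_t,\qquad\sup_t\E|e_t|=o(1).
\]
Together with $\EE\av{Y^2}\le2$, they also give $\E[m_t|u|]=O(1)$. Solve the linear differential equation on the set $\{|u|\le M\}$, and apply Markov's inequality to $m_t$ outside this set. We obtain
\begin{equation}\label{eq:mgf}
\Big|\E\big[\psi\,e^{tu-t^2\hV/2}\,\mathbf 1_{\{|u|\le M\}}\big]-\E\psi\Big|\le O(1/M)+e^Mo(1).
\end{equation}
Replacing $\sigma$ by $-\sigma$ extends \eqref{eq:mgf} to all $t\in[-1,1]$.

Suppose that the theorem fails along a sequence of instances with $s\to\infty$. The variables $u_0$, $u$ and $\hV^{1/2}$ have bounded second moments, and $\kappa$ takes $q$ values. Along a subsequence, $(\kappa,u_0,\hV,u)$ therefore converges in law to some $(\bar\kappa,\bar u_0,\bar V,\bar u)$.

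Pass to the limit in \eqref{eq:mgf} for values of $M$ that are not atoms of $|\bar u|$, and then let $M\to\infty$. Since $\Psi$ is arbitrary, almost surely
\[
\E\big[e^{t\bar u}\mid\bar\kappa,\bar u_0,\bar V\big]=e^{t^2\bar V/2}\qquad\text{for all rational }t\in[-1,1].
\]
The conditional law of $\bar u$ is thus centered Gaussian with variance $\bar V$. The losses come from a fixed finite family of Lipschitz functions, and the second-moment bounds give uniform integrability. So the two sides of the claimed identity have the same limit, which is a contradiction.
\end{proof}

\subsection{Analysis of the algorithm}
We use the following form of the Berry--Esseen theorem in $L^1$ \cite[Chapter~4]{CGS}. Let $\xi_p$ be independent centered variables with $|\xi_p|\le\eta$ and total variance $v$. Then, for every $1$-Lipschitz function $h$,
\begin{equation}\label{eq:BE}
\Big|\E\,h\Big(\sum_p\xi_p\Big)-\E\,h(\sqrt v\,g)\Big|=O(\eta),
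\end{equation}
with an absolute constant.

\begin{theorem}\label{th:main}
For every $\epsilon\in(0,1]$ there is $s_0(\epsilon)$ with the following property. If Assumption~\ref{ass} holds and $s\ge s_0(\epsilon)$, then Algorithm~\ref{alg:main}, applied after the reduction of Lemma~\ref{lem:normal}, returns an $\epsilon$-solution of \eqref{prob} with probability at least $1/2$. Its running time is
\[
2^{O(s^4)}\,n^{O(B\sqrt s\,\log^8s)}
\]
times a polynomial in the input size.
\end{theorem}
\begin{proof}
\emph{Running time.} By Lemma~\ref{lem:count}, Step 1 produces $2^{O(s^3)}n^{2\Lambda J^8}$ pairs. There are at most $2^{16s^3}n$ candidates and $\Lambda\le s$, so Step 2 makes $2^{O(s^4)}n^{3\Lambda}$ choices. Block Completion has depth at most $s$ and branching factor at most $s/\gamma$. It thus solves $2^{O(s^4)}$ linear programs, each of size polynomial in the input size and the number of candidates.

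\emph{A good branch.} Let $x$ be the best grid point. By Proposition~\ref{prop:core}, one of the choices has $K=K_0$, $x^0=x_{K_0}$, the function $\hV$ of that proposition, and one position for each block of $x$. Let $y_p^*$ be the block of position $p$. Whenever all fixed positions are correct, the point masses $\pi^*$ at the $y^*_p$ are feasible for the linear program, since $\E|V-\hV|\le\delta$.

Let $\pi$ be the computed optimum at such a call. Suppose that $\pi_p(y_p^*)<\gamma$ for every free $p$. For small $\tau>0$, moving to $(1-\tau)\pi+\tau\pi^*$ increases the objective by $\tau$ times the sum of the entries of $\pi$ that exceed $\gamma$. By optimality, there are no such entries. Hence either Step 3 of Block Completion fixes one more position correctly, or all entries of $\pi$ are at most $\gamma$. Some call therefore has correct fixed positions and $\pi\le\gamma$, possibly with no free position left.

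\emph{Feasibility.} Let $\tilde x$ be one draw at that call. A free block meets any given other block with probability at most $2^{16s^3}\gamma=s^{-6}$. So all supports are disjoint with probability at least $1-s^{-4}$. In that event the types ensure that $\tilde x$ is feasible and that $c^\top\tilde x\le c^\top x+1/s$.

\emph{Risk.} Let $\bar y_p$ be the mean of $\pi_p$. Two independent draws from $\pi_p$ meet with probability at most $s^{-6}$, so $\|\bar y_p\|^2\le s^{-6}$. For a fixed sample, the free blocks of $\tilde x$ contribute a sum of independent variables bounded by $\delta$. Let $\mu$ and $v$ be its mean and variance, and put $V^*=\sum_{p\ \rm free}(y_p^{*\top}z)^2$. Assumption~\ref{ass} and the feasibility of $\pi$ and $\pi^*$ give
\[
\E|\mu|\le s^{-2},\qquad\E|v-V^*|\le2\delta+s^{-5}.
\]
If instead we give independent random signs to the free blocks of $x$, their sum has mean $0$ and variance $V^*$. Apply \eqref{eq:BE} to both sums, sample by sample, and use $|\sqrt v-\sqrt{V^*}|\le|v-V^*|^{1/2}$. The expected value of $\mathcal R(\tilde x)$ is then within $O(\sqrt\delta)$ of an average of values $\mathcal R(x^\sigma)$. By Theorem~\ref{th:structure}, it equals $\mathcal R(x)+o(1)$.

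We always have $|\mathcal R(\tilde x)-\mathcal R(x)|\le s+2$. Conditionally on disjoint supports, the difference $\mathcal R(\tilde x)-\mathcal R(x)$ therefore still has mean $o(1)$, and it is at least $-2$. By Markov's inequality, it is at most $\epsilon/4$ with probability $\Omega(\epsilon)$. For large $s$, one of the $s$ draws is thus feasible and has value at most $f(x)+\epsilon/2$, with probability at least $1/2$.
\end{proof}

\begin{remark}
The recorded points, together with the current point, form a discrete neighborhood in the sense of \cite{LLRS}. On a successful run, every point that is stationary for this neighborhood is an $\epsilon$-solution. The threshold $s_0(\epsilon)$ comes from a compactness argument and is not explicit. For $s<s_0(\epsilon)$, enumerating all supports and a fine net of coefficients takes polynomial time for fixed $\epsilon$.
\end{remark}

\section{Lower bounds under complexity assumptions}\label{sec:lower}
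We now show that the exponent in Theorem~\ref{th:main} has the right dependence on both $s$ and $B$. We use the randomized Gap-ETH \cite{Dinur,MR}.

\begin{assumption}[Gap-ETH]\label{ass:eth}
There are $\zeta,\eta>0$ for which no randomized algorithm running in time $O(2^{\eta m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from formulas in which every assignment violates at least $\zeta m$ clauses.
\end{assumption}

The next lemma is a simple variant of known reductions to maximum coverage \cite{Feige,Man}. We need sets of equal size, so we prove it in Appendix~\ref{app}.

\begin{lemma}\label{lem:cover}
There is $\zeta'>0$ such that, for fixed $k$ and large $m$, such a formula can be turned in time $2^{O(m/k)}$ into a family of subsets of a universe $\mathcal U$, each of size $|\mathcal U|/k$, with the following properties. In the satisfiable case, $k$ of the sets partition $\mathcal U$. In the other case, any $k$ sets leave at least $\zeta'|\mathcal U|$ elements uncovered.
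\end{lemma}

\begin{theorem}\label{th:lower}
Under Assumption~\ref{ass:eth}, there are $\epsilon_0,c_0,k_0>0$ with the following property. Let $s$ be a power of $4$ and let $B$ be a power of $2$, with $1\le B\le\sqrt s$ and $B\sqrt s\ge k_0$. Then no randomized algorithm finds $\epsilon_0$-solutions under Assumption~\ref{ass}, with probability at least $1/2$, in time $O\big((nN)^{c_0B\sqrt s}\big)$. This holds for orthonormal features, $\ell_r(u)=-|u|$, $c=0$, $R=1$ and the box $[0,s^{-1/2}]^n$.
\end{theorem}
\begin{proof}
Put $k=B\sqrt s$ and $d=\sqrt s/B$, so that $dk=s$ and $d\le k$. Take the set family of Lemma~\ref{lem:cover}. For each set $S$, choose disjoint subsets $S_1=S,S_2,\dots,S_d$ of $\mathcal U$ of equal size. Let $\mathsf H$ be a $d\times d$ Hadamard matrix whose first column is all ones. Let $(\chi_S)$ be $6$-wise independent signs on a space of polynomial size \cite{ABI}.

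The samples are the pairs $(e,\chi)$ with $e\in\mathcal U$. For each $S$ and $h=1,\dots,d$, define the feature
\[
z_{S,h}(e,\chi)=\begin{cases}B\chi_S\mathsf H_{hp}&\text{if }e\in S_p,\\0&\text{if }e\notin S_1\cup\dots\cup S_d.\end{cases}
\]
Since $B^2d/k=1$, these features are orthonormal, and Assumption~\ref{ass} holds with $G=L=1$.

For a feasible $x$, write $u=x^\top z=\sum_S\chi_Sg_S(e)$ and $y_S=B\sum_hx_{S,h}$. Then $0\le y_S\le1$ and $\sum_Sy_S\le k$. We have $g_S=y_S$ on $S$. Outside $S$ we have $|g_S|\le1/2$, because the other columns of $\mathsf H$ are balanced.

If $k$ sets partition $\mathcal U$, give the value $s^{-1/2}$ to their $s$ features. Then $|u|=1$ on every sample, so $f^*=-1$.

Conversely, suppose that $\E|u|\ge1-\epsilon_0$. Since $\E u^2\le1$, we get $\E(|u|-1)^2\le2\epsilon_0$. For all but a fraction $2\epsilon_0^{1/2}$ of the elements $e$, it follows that $\E_\chi(|u|-1)^2\le\epsilon_0^{1/2}$. Fix such an $e$ and let $v=\sum_Sg_S(e)^2$. Then $v=1+O(\epsilon_0^{1/4})$ and $\E_\chi u^6\le15v^3$. By the Cauchy--Schwarz inequality,
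\[
2\Big(v^2-\sum_Sg_S(e)^4\Big)=\operatorname{Var}_\chi(u^2)\le\E_\chi(u^2-1)^2=O(\epsilon_0^{1/4}).
\]
Hence $\max_S|g_S(e)|\ge1-O(\epsilon_0^{1/4})>1/2$, so $e$ lies in a set with $y_S\ge1-O(\epsilon_0^{1/4})$. There are at most $(1+O(\epsilon_0^{1/4}))k$ such sets. Keeping at most $k$ of them leaves a fraction $O(\epsilon_0^{1/4})$ of $\mathcal U$ uncovered, which is less than $\zeta'$ for small $\epsilon_0$.

An $\epsilon_0$-solution therefore distinguishes the two cases. The instance has $nN=2^{O(m/k)}$ and is built in time $2^{O(m/k)}$. For small $c_0$ and large $k_0$, the stated algorithm would contradict Assumption~\ref{ass:eth}.
\end{proof}

The loss in Theorem~\ref{th:lower} is concave. For the logistic loss with an offset and a linear term, we prove a reduction with the same square-root scaling. Call \emph{dense $k$-subgraph detection} the problem of distinguishing graphs with a $k$-clique from graphs in which any $k$ vertices span at most $10^{-4}\binom k2$ edges.

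\begin{proposition}\label{prop:logistic}
There are $\epsilon_0,\eta>0$ such that, for large $k$, dense $k$-subgraph detection reduces in polynomial time to finding an $\epsilon_0$-solution of \eqref{prob} with $s=\binom k2$, orthonormal $\pm1$ features, a nonzero vector $c$, and $\ell_r(u)=\log(1+e^{1+\eta u})$.
\end{proposition}
\begin{proof}
Give $8$-wise independent signs $\chi_v$ to the vertices, and take a feature $\chi_v\chi_{v'}$ for each edge. Use $R=1$ and the box $[0,s^{-1/2}]^n$. Let $\Delta(x)$ be the sum, over all triangles, of the product of their three coefficients. For feasible $x$, the variable $u=x^\top z$ satisfies
\[
\E u=0,\qquad\E u^2=\|x\|^2,\qquad\E u^3=6\Delta(x),\qquad\E u^4\le81.
\]
The last bound is Bonami's inequality for polynomials of degree two \cite[Chapter~9]{OD}.

Let $\alpha_2>0$ and $-\alpha_3<0$ be the second and third derivatives of $\log(1+e^y)$ at $y=1$. Put $c_i=-\alpha_2\eta^2s^{-1/2}$. Taylor's formula gives
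\[
f(x)=f(0)+\tfrac12\alpha_2\eta^2\Big(\|x\|^2-2s^{-1/2}\sum_ix_i\Big)-\alpha_3\eta^3\Delta(x)+O(\eta^4).
\]
The parenthesis is at least $-1$. If $x$ equals $s^{-1/2}$ on the edges of a $k$-clique, the parenthesis equals $-1$ and $\Delta(x)\ge0.4$.

In the other case, consider the at most $s$ edges in the support of $x$. At most $sk/20$ of their triangles contain a vertex of degree below $k/20$. There are at most $20k$ other vertices. They span at most $0.08s$ edges, and hence at most $(0.08s)^{3/2}$ triangles. So $\Delta(x)\le0.2$.

For small $\eta$, the optimal values in the two cases differ by at least $0.1\alpha_3\eta^3$. This constant gap survives rounding the data to rationals.
\end{proof}

\begin{remark}
Under Gap-ETH, dense $k$-subgraph detection is not fixed-parameter tractable \cite{CCK}. The exponent of $n$ must therefore grow with $s$ for this convex problem too. An exponent $o(\sqrt s)$ would give an exponent $o(k)$ for the graph problem. We claim no lower bound for convex losses with $c=0$.
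\end{remark}

\section{Conclusions}\label{sec:concl}
We have determined how large a search over supports must be to solve problem \eqref{prob} to fixed additive accuracy under Assumption~\ref{ass}. For large $s$, the exponent of the dimension is at most $O(B\sqrt s\log^8s)$, and under Gap-ETH it is at least $\Omega(B\sqrt s)$. The upper bound holds because only a few seeds of a near-optimal support have to be guessed. The remaining indices are either detected from the seeds or matter only through a conditional variance, which can be matched by linear programming.

It remains open whether the logarithmic factors can be removed, and whether the overhead $2^{O(s^4)}$ can be reduced to $s^{O(s)}$.

\appendix
\section{On the covering instances}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
By the linear-size gap-preserving reductions of \cite{PY,Feige}, we may assume that every clause has three distinct variables and that every variable occurs exactly five times. Adding fewer than $k$ satisfiable components with five clauses each, we may also assume that $k$ divides $m$. These operations change $\zeta$ by a constant factor. Split the clauses into $k$ groups of $m/k$ clauses.

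The universe consists of the $m$ clauses and of the elements $\{(o,v),(o',1-v)\}$, where $o\ne o'$ are occurrences of the same variable and $v\in\{0,1\}$. Thus $|\mathcal U|=13m$.

For each group, and each assignment of its variables that satisfies its clauses, we form one set. It contains the clauses of the group. It also contains every element $\{(o,v),(o',1-v)\}$ such that $o$ belongs to the group and receives the value $v$. Each set has $13m/k$ elements, and there are at most $k2^{3m/k}$ sets. A satisfying assignment gives $k$ sets that partition $\mathcal U$.

Conversely, suppose that $k$ sets leave at most $13\zeta'm$ elements uncovered. Then at most $13\zeta'k$ groups are unrepresented. Keep one set from each represented group. This discards at most $13\zeta'k$ sets, so at most $182\zeta'm$ elements are now uncovered.

Give each variable the value of one of its represented occurrences, if there is one. A violated clause is either uncovered, or contains an occurrence that disagrees with another represented occurrence. Each disagreeing pair leaves one of its two elements uncovered. Hence at most $364\zeta'm$ clauses are violated, and we may take $\zeta'=\zeta/400$.
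\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABI} N.~Alon, L.~Babai and A.~Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, \emph{J. Algorithms} 7 (1986), 567--583.
\bibitem{AS} K.~Axiotis and M.~Sviridenko, Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime, arXiv:2204.08274, 2022.
\bibitem{BRS} B.~Barak, P.~Raghavendra and D.~Steurer, Rounding semidefinite programming hierarchies via global correlation, \emph{FOCS}, 2011.
\bibitem{Barman} S.~Barman, Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem, \emph{STOC}, 2015.
\bibitem{BE} A.~Beck and Y.~C. Eldar, Sparsity constrained nonlinear optimization: optimality conditions and algorithms, \emph{SIAM J. Optim.} 23 (2013), 1480--1509.
\bibitem{CO} J.~Cardinal and A.~Ooms, Sparse regression via range counting, arXiv:1908.00351, 2019.
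\bibitem{CCK} P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai and L.~Trevisan, From Gap-ETH to FPT-inapproximability: clique, dominating set, and more, \emph{FOCS}, 2017.
\bibitem{CGS} L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}, Springer, 2011.
\bibitem{CE} Y.~Chen and R.~Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, \emph{FOCS}, 2022.
\bibitem{Dinur} I.~Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC TR16-128, 2016.
\bibitem{DGGW} Z.~Dvir, S.~Gopi, Y.~Gu and A.~Wigderson, Spanoids: an abstraction of spanning structures, and a barrier for LCCs, \emph{SIAM J. Comput.} 49 (2020), 465--496.
\bibitem{Feige} U.~Feige, A threshold of $\ln n$ for approximating set cover, \emph{J. ACM} 45 (1998), 634--652.
\bibitem{Fujii} K.~Fujii, Approximation guarantees of local search algorithms via localizability of set functions, arXiv:2006.01400, 2020.
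\bibitem{HIM} S.~Har-Peled, P.~Indyk and S.~Mahabadi, Approximate sparse linear regression, \emph{ICALP}, 2018.
\bibitem{HM} H.~Hazimeh and R.~Mazumder, Fast best subset selection: coordinate descent and local combinatorial optimization algorithms, arXiv:1803.01454, 2018.
\bibitem{IP} G.~Iakovidis and A.~Pensia, Fast algorithms for sparse PCA and robust sparse estimation, arXiv:2609.09701, 2026.
\bibitem{LLRS} M.~Lapucci, T.~Levato, F.~Rinaldi and M.~Sciandrone, A unifying framework for sparsity constrained optimization, arXiv:2104.13244, 2021.
\bibitem{LMW} H.~Lin, V.~Mirrokni and D.~P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588, 2026.
\bibitem{Man} P.~Manurangsi, Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem), \emph{SODA}, 2020.
\bibitem{MR} P.~Manurangsi and P.~Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, \emph{ICALP}, 2017.
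\bibitem{McLeish} D.~L. McLeish, Dependent central limit theorems and invariance principles, \emph{Ann. Probab.} 2 (1974), 620--628.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis, Optimization, approximation, and complexity classes, \emph{J. Comput. System Sci.} 43 (1991), 425--440.
\end{thebibliography}
\end{document}
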